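# A Dichotomy for the Contextual Fraction over Fixed Table Languages with Safe Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a finite language of rational probability tables with a common marginal, including the equality table. For models built from it, deciding whether the contextual fraction is below one is a constraint-satisfaction problem, but this does not determine the complexity of the value. We classify that complexity for every *safe* language, over any finite outcome set and with tables of any arity. Safety means that each nonempty holonomy fixed set contains an outcome whose transports can be substituted into any non-permutation table without leaving its support. It holds when the non-permutation tables are strictly positive, and when they have a no-click outcome fixed by all the permutations.

The classification uses one algorithm: contract each permutation component to its holonomy fixed set, then solve a local linear program. Either this gives the exact contextual fraction of every model over the language, or the contextual fraction is NP-hard to approximate within an additive constant depending on the language. A single model on which the algorithm is inexact implies hardness using only its own tables and equality. For safe binary languages whose only permutation table is equality, the tractable case consists of at most one further table, which must be completely positive.

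## 1 Introduction

An empirical model assigns compatible probability tables to overlapping sets of observables [1]. Its noncontextual fraction $\operatorname{NCF}(e)$ is the largest total weight that can be placed on global assignments without exceeding the probability of any local event. The contextual fraction is $\operatorname{CF}(e)=1-\operatorname{NCF}(e)$ [2]. The defining linear program has exponentially many variables.

Katende [3] showed that on a connected permutation gain graph, with root distribution $\pi$ and holonomy group $H$, this program has the value

$$\operatorname{NCF}(e)=\pi(\operatorname{Fix}(H)). \tag{1.1}$$

He also transferred the Bulatov–Zhuk dichotomy [5, 6] to the question $\operatorname{CF}<1$ over fixed binary tables with a common marginal. Exact and approximate evaluation were left unclassified. The support question is least informative for noisy data: if all tables are strictly positive, its answer is always yes.

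This paper classifies evaluation for a class that contains the permutation tables together with arbitrary noisy or lossy tables. Section 2 defines a polynomial-time upper bound $\operatorname{NCF}^{\mathrm{LP}}$ that extends (1.1). For every safe language $\Gamma$, the main theorem states that either

$$\operatorname{NCF}(e)=\operatorname{NCF}^{\mathrm{LP}}(e)\quad\text{for every }\Gamma\text{-model }e,$$

or $\operatorname{CF}$ is NP-hard to approximate within some constant on $\Gamma$-models.

### 1.1 Computational context and earlier work

Membership in correlation polytopes is NP-complete when the probabilities are part of the input [7]. For fixed tables, the closest work is Katende's sequel [4]. It proves that deciding $\operatorname{CF}=0$ is NP-complete for the uniform not-all-equal table, and obtains constant gaps for particular gated templates. Those results concern individual languages.

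Valued constraint satisfaction has dichotomies whose tractable side is governed by a local linear program [8, 9]. Raghavendra [10] converts semidefinite integrality gaps into Unique-Games hardness. These theorems concern a sum of local costs. Here a reduction must respect a fixed capacity in *every* context, and it cannot alter the tables to weight or average the contexts. A single bad context can determine the value.

Several ingredients are inherited. Tensorization of maximal correlation is due to Witsenhausen [11]. The principle that a nearly extremal, finitely valued function has an influential coordinate comes from [12, 13]. Braverman, Khot, Lifshitz and Minzer [14] use words with exact letter frequencies for perfect completeness and compare them with product spaces. Lemma 4.1 is an estimate of that kind, proved directly here. Decoding through bounded sets of coordinates is standard in promise constraint satisfaction [15].

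### 1.2 Contributions and method

1. The paper proves the dichotomy for all safe languages (Theorem 2.5).
2. It derives this from a statement about fractional packings: when every variable has a safe outcome, any gap in the local program implies constant-gap NP-hardness with the same capacities (Theorem 2.6). The only complexity-theoretic inputs are the PCP theorem and parallel repetition.
3. It gives explicit consequences (Section 7). In particular, equality together with one non-identity permutation table becomes hard under any white-noise rate strictly between zero and one. Appendix A gives a hard language for which both $\operatorname{CF}=0$ and $\operatorname{CF}=1$ are easy to decide.

The proof interpolates between global and local solutions by bounding maximal correlation. At a suitable bound, symmetric gadgets approximate the resulting convex program. Lagrange multipliers then force certain optimal assignments of a gadget to be additive on a bounded set of coordinates. Copies of the gadget are glued along those coordinates. In the satisfiable case the whole construction maps back onto one copy, so every capacity is respected exactly.

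## 2 Table Languages and the Local Linear Program

We use the primal form from [2]:

$$\operatorname{NCF}(e)=\max\Big\{\sum_g b_g:\ b\ge0,\ \sum_{g:\,g|_C=a}b_g\le e_C(a)\ \text{ for all }C,a\Big\}. \tag{2.1}$$

**Definition 2.1 (Table language).** Let $\pi$ be a distribution of full support on a finite set $O$. A *table language* $\Gamma$ is a finite set of rational distributions on powers $O^k$, $k\ge2$, all of whose one-variable marginals are $\pi$. A *permutation table* has the form $\mu_\sigma(a,b)=\pi(a)\mathbf 1[b=\sigma(a)]$ for a permutation $\sigma$ preserving $\pi$. As in [3], the equality table $\mu_{\mathrm{id}}$ is always included.

A *$\Gamma$-model* is an empirical model in which every context carries a table of $\Gamma$ and two contexts share at most one observable.

Any list of table constraints, even with repeated variables or overlapping scopes, becomes a $\Gamma$-model by *occurrence splitting*. Each occurrence receives its own observable, which is joined by equality to a central observable for that variable.

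**Definition 2.2 (Safe language).** Let $\Pi$ be the group generated by the permutations of $\Gamma$. An outcome $z$ is *safe* if the support of each non-permutation table is closed under replacing any one coordinate by $\tau(z)$, for any $\tau\in\Pi$. The language is *safe* if every nonempty set $\operatorname{Fix}(H)$, $H\le\Pi$, contains a safe outcome.

There are two main families of examples.

- *Noise.* All non-permutation tables are strictly positive, and the permutations are arbitrary.
- *Loss.* An outcome $\bot$ is fixed by $\Pi$ and may replace any coordinate in the support of a non-permutation table. Arbitrary tables acquire this substitution property when their detectors fail independently with positive probability. Exclusivity relations, which allow at most one of several events, also have it.

**Definition 2.3 (Capacity system).** A *capacity system* $I$ has finitely many variables $s$, with nonempty finite outcome sets $O_s$, and finitely many constraints $C$. Each constraint has a scope of distinct variables, also denoted $C$, and a nonzero function $c_C:O_C\to\mathbb Q_{\ge0}$, where $O_C=\prod_{s\in C}O_s$. Different constraints may have the same scope, and every variable lies in some scope.

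An assignment is *supported* if it selects a positive capacity in every constraint. An outcome $z_s$ is *safe for $s$* if substituting it at $s$ preserves the support of every $c_C$ with $s\in C$.

Let $\mathcal L$ be the polytope of families $\mu=(\mu_C)$ of distributions with $\operatorname{supp}\mu_C\subseteq\operatorname{supp}c_C$ that have a common marginal $\mu_s$ at each variable. Define the *congestion*

$$\kappa(\mu)=\max_{C,\;a\in\operatorname{supp}c_C}\frac{\mu_C(a)}{c_C(a)} .$$

The congestion of a distribution on supported assignments is the congestion of its family of marginals. Write $\operatorname{cong}(I)$ for the minimum over such distributions, and put $\operatorname{cong}^{\mathrm{LP}}(I)=\min_{\mathcal L}\kappa$.

A $\Gamma$-model $e$ gives a capacity system as follows. Its permutation contexts form a gain graph on the observables. In each component $s$, choose a root and a spanning tree. Let $\tau_v\in\Pi$ be the transport from the root to $v$, and let $O_s$ be the fixed set of the holonomy group at the root.

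If some $O_s$ is empty, put $\operatorname{NCF}^{\mathrm{LP}}(e)=0$. Otherwise let $I(e)$ have the components as variables, each with the unary capacity $\pi|_{O_s}$. A non-permutation context $(v_1,\dots,v_k)$ with table $\mu$ contributes the capacity

$$c(a)=\mu\big(\tau_{v_1}(a_{[v_1]}),\dots,\tau_{v_k}(a_{[v_k]})\big)$$

on the distinct components $[v_i]$ that it meets. Put $\operatorname{NCF}^{\mathrm{LP}}(e)=1/\operatorname{cong}^{\mathrm{LP}}(I(e))$.

**Proposition 2.4 (Holonomy contraction).** *Let $\Gamma$ be safe. If some $O_s$ is empty, then $\operatorname{NCF}(e)=0$. Otherwise every variable of $I(e)$ has a safe outcome, and*

$$\operatorname{NCF}(e)=\frac1{\operatorname{cong}(I(e))}\le\operatorname{NCF}^{\mathrm{LP}}(e)\le1 .$$

*The number $\operatorname{NCF}^{\mathrm{LP}}(e)$ is computable in polynomial time.*

*Proof.* As in [3], the assignments satisfying the permutation contexts are exactly those of the form $g(v)=\tau_v(a_{[v]})$ with $a_s\in O_s$. On these assignments, the rows of (2.1) for a permutation context are the unary capacities. For a one-observable component, the unary capacity follows from any context containing it. The remaining rows are the displayed capacities. Dividing a feasible vector by its total weight gives the formula for $\operatorname{NCF}$.

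The first inequality holds because $\mathcal L$ contains all families of global marginals, and the second follows from the unary capacities. Definition 2.2 supplies the safe outcomes. It also shows, by substitution in every coordinate, that no capacity is identically zero. Finally, minimizing $\kappa$ over $\mathcal L$ is a linear program of polynomial size. ∎

**Theorem 2.5 (Dichotomy).** *Let $\Gamma$ be a safe table language.*

1. *If $\operatorname{NCF}=\operatorname{NCF}^{\mathrm{LP}}$ on all $\Gamma$-models, then $\operatorname{CF}$ is exactly computable on them in polynomial time.*
2. *Otherwise there are rationals $0<\theta'<\theta\le1$ such that it is NP-hard to distinguish $\Gamma$-models with $\operatorname{NCF}\ge\theta$ from those with $\operatorname{NCF}\le\theta'$.*

A system $J$ is *over* $I$ if each of its variables has a variable of $I$ as its type, and each of its constraints is a copy of a constraint of $I$ on variables of the matching types.

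**Theorem 2.6 (A local gap implies hardness).** *Suppose that every variable of a capacity system $I$ has a safe outcome and that $\operatorname{cong}^{\mathrm{LP}}(I)<\operatorname{cong}(I)$. There are rationals $\alpha\ge\operatorname{cong}^{\mathrm{LP}}(I)$ and $\varepsilon>0$ such that, for systems $J$ over $I$, it is NP-hard to distinguish $\operatorname{cong}(J)\le\alpha$ from $\operatorname{cong}(J)>\alpha+\varepsilon$. In the hard instances, every variable carries all the unary constraints of its type.*

*Proof of Theorem 2.5 from Theorem 2.6.* Part 1 follows from Proposition 2.4. For part 2, take a model $e$ with a gap and put $I=I(e)$.

Given a hard instance $J$ over $I$, replace each variable of type $s$ by a copy of the gain-graph component $s$. For each copy of a non-permutation constraint, place the original table on the corresponding observables. Then split occurrences. The resulting $\Gamma$-model contracts to $J$, so its noncontextual fraction is $1/\operatorname{cong}(J)$. Take $\theta=1/\alpha$ and $\theta'=1/(\alpha+\varepsilon)$. ∎

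Sections 3–6 prove Theorem 2.6. The system $I$ and its safe outcomes $z_s$ are fixed throughout.

## 3 Local Solutions of Bounded Correlation

A *split* is a pair $(C,s)$ with $s\in C$ and $|C|\ge2$. At a split, $\varphi$ always denotes a real function of the outcome at $s$, and $\psi$ a real function of the outcomes on $C\setminus\{s\}$. For $\mu\in\mathcal L$, let $r(\mu)$ be the least $r\ge0$ such that

$$\operatorname{Cov}_{\mu_C}(\varphi,\psi)\le r\sqrt{\operatorname{Var}_{\mu_C}\varphi\,\operatorname{Var}_{\mu_C}\psi}$$

at every split and for all $\varphi,\psi$. The set $\{(\mu,r):r(\mu)\le r\}$ is closed. In particular, $M_\rho=\{\mu\in\mathcal L:r(\mu)\le\rho\}$ is compact.

The smallest face of $\mathcal L$ containing $\mu$ is

$$\operatorname{face}(\mu)=\{\mu'\in\mathcal L:\operatorname{supp}\mu'_C\subseteq\operatorname{supp}\mu_C\text{ for all }C\}.$$

Supports are constant on the relative interior of a face, so $r$ is continuous there.

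Let $N_\eta:\mathcal L\to\mathcal L$ be the affine map that replaces each variable by its safe outcome, independently with probability $\eta$. It moves every point by $O(\eta)$.

**Lemma 3.1 (Contraction under loss).** *We have $r(N_\eta\mu)\le\sqrt{1-\eta}\;r(\mu)$. For $\rho>0$, rational points are dense in $M_\rho$.*

*Proof.* Let $\bar\varphi$ and $\bar\psi$ be the expected values of $\varphi$ and $\psi$ after replacement, as functions of the original outcomes. Independence of the replacements gives $\operatorname{Cov}_{N_\eta\mu}(\varphi,\psi)=\operatorname{Cov}_\mu(\bar\varphi,\bar\psi)$. Moreover, $\operatorname{Var}_\mu\bar\psi\le\operatorname{Var}_{N_\eta\mu}\psi$ and

$$\operatorname{Var}_\mu\bar\varphi=(1-\eta)^2\operatorname{Var}_\mu\varphi\le(1-\eta)\operatorname{Var}_{N_\eta\mu}\varphi .$$

This proves the inequality. For density, first apply $N_\eta$ with small $\eta$, so that $r<\rho$. Then move to a nearby rational point in the relative interior of the same face. ∎

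**Lemma 3.2 (Choice of the bound).** *There is $\rho\in(0,1)$ such that*

$$\kappa^*:=\min_{\operatorname{conv}M_\rho}\kappa$$

*is not the minimum of $\kappa$ on the convex hull of any nonempty union of faces of $\mathcal L$.*

*Proof.* Put $h(\rho)=\min_{\operatorname{conv}M_\rho}\kappa$. Clearly $h(1)=\operatorname{cong}^{\mathrm{LP}}(I)$. If $r(\mu)=0$, each $\mu_C$ is a product, so $\mu$ is the family of marginals of $\bigotimes_s\mu_s$. Every supported assignment also gives a point of $M_0$. Hence $h(0)=\operatorname{cong}(I)>h(1)$.

Let $\rho_n\to\rho$. Closedness and Carathéodory's theorem give $\liminf h(\rho_n)\ge h(\rho)$. If $\rho>0$, then for fixed $\eta>0$ and large $n$ we have $N_\eta M_\rho\subseteq M_{\rho_n}$. Letting $\eta\to0$ gives $\limsup h(\rho_n)\le h(\rho)$. For $\rho=0$, this inequality follows from monotonicity.

Thus $h$ is continuous and takes every value between $h(1)$ and $h(0)$. Only finitely many values are excluded. ∎

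Fix this $\rho$, and put

$$L_{\varphi,\psi}=\tfrac{\rho}{2}(\varphi^2+\psi^2)-\varphi\psi .$$

If $\mu\in M_\rho$ and $\mathbb E_\mu\varphi=0$, then, with norms in $L^2(\mu_C)$,

$$\mathbb E_\mu L_{\varphi,\psi}\ge\tfrac\rho2\big(\|\varphi\|-\|\psi\|\big)^2\ge0. \tag{3.1}$$

Call $(\varphi,\psi)$ *tight for $\mu$* if $\mathbb E_\mu\varphi=0$ and $\mathbb E_\mu L_{\varphi,\psi}=0$. At each split, the tight pairs are the kernel of a positive semidefinite form, so they form a vector space. They satisfy $\|\varphi\|=\|\psi\|$ and $\mathbb E_\mu\varphi\psi=\rho\|\varphi\|^2$.

**Lemma 3.3 (Multipliers).** *If $\mu$ minimizes a linear function $w$ over $M_\rho$, there are finitely many pairs $(\varphi_j,\psi_j)$, tight for $\mu$, such that*

$$w(\mu')-w(\mu)=\sum_j\mathbb E_{\mu'}L_{\varphi_j,\psi_j}\qquad\text{for all }\mu'\in\operatorname{face}(\mu). \tag{3.2}$$

*Proof.* If $r(\mu')>\rho$, then $N_\eta\mu'\in M_\rho$ for $\eta=1-\rho^2/r(\mu')^2=O(r(\mu')-\rho)$. Hence there is a constant $Q$ such that

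$$w(\mu')+Q\max\{0,r(\mu')-\rho\}\ge w(\mu)\qquad(\mu'\in\mathcal L). \tag{3.3}$$

If $r(\mu)<\rho$, then $w$ has a local minimum at a relative interior point of $\operatorname{face}(\mu)$. It is therefore constant on that face, and the empty sum works.

Suppose that $r(\mu)=\rho$. Near $\mu$ in its face, $r$ is the maximum of the correlation coefficients of a compact family of pairs. These are the pairs, defined on the supports, that have mean zero and variance one under $\mu$. The maximizers at $\mu$ form a compact set $\mathcal T$ of tight pairs.

For a pair in $\mathcal T$, the derivative of the correlation coefficient in a direction $\delta$ parallel to the face is $-\delta(L_{\varphi,\psi})$, where $\delta(\cdot)$ denotes integration. The directional derivative of a maximum of a compact smooth family is the largest derivative among the maximizers (Danskin's theorem [16]). So (3.3) gives

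$$w(\delta)\ge Q\min\Big\{0,\ \min_{\mathcal T}\delta(L_{\varphi,\psi})\Big\}$$

for every such $\delta$. By separation, $w$ lies in $Q\operatorname{conv}(\{0\}\cup\{L_{\varphi,\psi}:(\varphi,\psi)\in\mathcal T\})$ as a functional on these directions. Absorb the nonnegative coefficients by rescaling the pairs, and extend the functions by zero off the supports. ∎

## 4 Words with Exact Frequencies

A *slice* is the set of words of length $m$ with prescribed letter frequencies, with the uniform measure. A function of a word is *additive* if it has the form $\sum_i u_i(x_i)$. If each $u_i$ has mean zero under the letter frequencies, direct calculation gives

$$\mathbb E\Big(\sum_i u_i(x_i)\Big)^2=\frac m{m-1}\sum_i\|u_i\|^2-\frac1{m-1}\Big\|\sum_i u_i\Big\|^2. \tag{4.1}$$

Every mean-zero additive function $h$ has a *normal form*, with $\mathbb E u_i=0$ and $\sum_i u_i=0$. It is obtained by centring the $u_i$ and subtracting their average. In normal form,

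$$\sum_i\|u_i\|^2\le\|h\|^2,\qquad \mathbb E[h\mid x_i]=\frac m{m-1}\,u_i(x_i). \tag{4.2}$$

**Lemma 4.1 (Spectral estimate).** *Let $\nu$ be a fixed rational distribution on pairs, with maximal correlation at most $\rho$. Let $(x,y)$ be a uniform pair of words of length $m$ with joint frequencies $\nu$, and put $Tg(x)=\mathbb E[g(y)\mid x]$.*

*Then $T$ respects the orthogonal decomposition into constants, mean-zero additive functions, and the orthogonal complement of the additive functions. As $m\to\infty$ through multiples of the denominator of $\nu$, its norms on the last two parts are at most $\rho+o(1)$ and $\rho^2+o(1)$, respectively.*

*Proof.* We first show that, for a uniform transposition $\tau$ of positions,

$$\mathbb E_{\tau,x}\big(Tg(x)-Tg(\tau x)\big)^2=O(1/m)\,\|g\|^2. \tag{4.3}$$

Let $a\ne a'$ be letters for which some $b$ has $\nu(a,b)>0$ and $\nu(a',b)>0$. Given $x$, choose uniform positions $i,j$ with $x_i=a$ and $x_j=a'$. The number

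$$G_{ij}(x)=\mathbb E[g(y)\mid x,\ y_i=y_j=b]$$

is unchanged when $x_i$ and $x_j$ are exchanged, because the same words $y$ are averaged.

Given $x$, the restrictions of $y$ to the letter classes of $x$ are independent slices of size $\Omega(m)$. In one class, let $P_i$ be the orthogonal projection onto mean-zero functions of $y_i$, and let $E$ be the projection onto constants. By (4.1), $\|\sum_iP_i\|\le2$. Conditioning on $(y_i,y_j)$ and subtracting the mean is the projection

$$P_i\otimes E+E\otimes P_j+P_i\otimes P_j,$$

tensored with $E$ on the other classes. Its average over $i,j$ has norm $O(1/m)$. The event $y_i=y_j=b$ has constant probability, so $\mathbb E(G_{ij}(x)-Tg(x))^2=O(1/m)\|g\|^2$. Applying this before and after the exchange proves the bound in (4.3) for exchanges of $a$ with $a'$.

The support graph of $\nu$ is connected because $\rho<1$. An exchange of $a$ with $a''$ is a composition of exchanges of the letter pairs $(a,a')$, $(a',a'')$ and $(a,a')$, using a uniform position that holds $a'$. Each step has the distribution considered above. Induction along paths in the support graph proves (4.3).

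Next, $T$ commutes with the symmetric group $S_m$, so it respects isotypic components. These are indexed by partitions $\lambda$ of $m$ [17]. Put $d=m-\lambda_1$. The components with $d\le1$ are exactly the additive functions, since they are spanned by vectors fixed by the stabilizer of a position.

On component $\lambda$, the sum of all transpositions acts as the sum of the contents of $\lambda$, that is, of column index minus row index over its cells [18]. This sum is at most $\sum_i\binom{\lambda_i}2\le m(\lambda_1-1)/2$. For $g$ in this component, the left side of (4.3) is therefore at least $2d\|Tg\|^2/(m-1)$. So $T$ has norm $O(d^{-1/2})$ there. This is at most $\rho^2$ once $d$ exceeds a constant $d_0$.

Now let $1\le d\le d_0$. The top eigenspace of $T^*T$ in component $\lambda$ contains a copy of the Specht module. The norm is thus attained at the image $g$ of a polytabloid. Both $g$ and $Tg$ change sign under transpositions within a column of its tableau. Both are fixed by permutations of the positions in columns of height one. Hence they are functions of the remaining positions, of which there are at most $2d$.

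The joint law of those positions has density $1+o(1)$ with respect to a power of $\nu$. Under the product law, antisymmetry makes both functions mean-zero. If $d\ge2$, each position is fixed by some column transposition, so both are also orthogonal to every function of one position.

Decompose each factor of the product space into constants and mean-zero functions. The conditional expectation operator has norm at most $\rho^j$ on a summand with $j$ mean-zero factors. Therefore $\|Tg\|^2=\mathbb E[Tg(x)g(y)]$ is at most $(\rho+o(1))\|Tg\|\|g\|$ for $d=1$, and at most $(\rho^2+o(1))\|Tg\|\|g\|$ for $d\ge2$. ∎

The next comparison uses Hájek's coupling argument [19].

**Lemma 4.2 (Independent letters).** *For fixed letter frequencies, a uniform word $x$ of the slice can be coupled with a word $\tilde x$ of independent letters with those frequencies so that every normal form $h=\sum_iu_i$ satisfies*

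$$\mathbb E\big(h(x)-h(\tilde x)\big)^2=O(m^{-1/2})\|h\|^2.$$

*Proof.* Sample $\tilde x$, change as few letters as possible to reach the slice, and apply a common uniform permutation to both words. The pairs $(x_i,\tilde x_i)$ are exchangeable, and $\Pr[x_1\ne\tilde x_1]=O(m^{-1/2})$.

For a letter $a$, put $Z_i=\mathbf 1[x_i=a]-\mathbf 1[\tilde x_i=a]$. Since $\sum_iu_i(a)=0$,

$$\mathbb E\Big(\sum_iu_i(a)Z_i\Big)^2=\big(\mathbb EZ_1^2-\mathbb EZ_1Z_2\big)\sum_iu_i(a)^2 .$$

Use (4.2) and combine the finitely many letters. ∎

## 5 Symmetric Gadgets and Their Optimal Assignments

### 5.1 The gadgets

Choose a sequence $\nu^1,\nu^2,\dots$ of rational points of $M_\rho$ that is dense in $M_\rho$. The system $A_n$ over $I$ uses words with $n$ *layers* of $m$ positions each.

- Its variables of type $s$ are the words over $O_s$ whose layer $\omega$ has frequencies $\nu^\omega_s$, for every $\omega\le n$.
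- It has one copy of $C$ for every word $t$ over $O_C$ whose layer $\omega$ has frequencies $\nu_C^\omega$, for every $\omega\le n$. The scope consists of the coordinate projections of $t$.

Take $m=m(n)$ to be a common multiple of the denominators, large enough that the following hold in every layer:

- each nonzero letter count is at least $n$;
- the error terms of Lemma 4.1 are at most $1/n$ at every split;
- the bound of Lemma 4.2 is at most $\|h\|^2/n$.

Only large $n$ will be considered. Layers are independent, so the conditional expectation operator at a split is a tensor product. It has norm at most $\rho+1/n$ on mean-zero functions. It respects additivity and has norm at most $\rho^2+o(1)$ on the orthogonal complement of the additive functions. Normal forms are taken layer by layer. The errors in Lemma 4.2 are independent and mean-zero across layers, so the bound $\|h\|^2/n$ also holds for whole words.

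For a supported assignment $f=(f_s)$ of $A_n$, let $\operatorname{out}(f)\in\mathcal L$ record the law of its outcome on a uniform copy of each constraint. Then

$$r(\operatorname{out}(f))\le\rho+1/n. \tag{5.1}$$

Reading a single position in layer $\omega$ is a supported assignment with output $\nu^\omega$.

Permutations within layers act transitively on the copies of each constraint. Averaging over them shows that $\kappa_n:=\operatorname{cong}(A_n)$ is the minimum of $\kappa$ on the convex hull of the outputs.

Let $W$ be the convex hull of the linear functions $\mu\mapsto\mu_C(a)/c_C(a)$, so that $\kappa=\max_{w\in W}w$. The minimax theorem gives $w_n\in W$ with

$$\min_f w_n(\operatorname{out}(f))=\kappa_n .$$

Let $\operatorname{Opt}_n$ be the set of minimizers. Every distribution of congestion $\kappa_n$ is supported on $\operatorname{Opt}_n$.

Density of the $\nu^\omega$ gives $\limsup\kappa_n\le\kappa^*$. The bound (5.1) and the continuity proved in Lemma 3.2 give $\liminf\kappa_n\ge\kappa^*$. Restrict $n$ to a subsequence on which $w_n\to w$. Then $w(\nu^\omega)\ge\kappa^*$ for all $\omega$, so $w\ge\kappa^*$ on $M_\rho$. Consequently,

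$$\text{every limit of outputs of }f_n\in\operatorname{Opt}_n\text{ minimizes }w\text{ over }M_\rho,\text{ with value }\kappa^*. \tag{5.2}$$

**Lemma 5.1 (Tight pairs are nearly additive).** *Suppose that $\operatorname{out}(f_n)\to\mu$ and that $(\varphi,\psi)$ is tight for $\mu$ at $(C,s)$. Then $\varphi\circ f_{n,s}$ is within $o(1)$ in $L^2$ of a mean-zero additive function. If $\varphi$ is nonzero on $\operatorname{supp}\mu_s$, there are positions $i_n$ with*

$$\liminf_n\operatorname{Var}\,\mathbb E[\varphi\circ f_{n,s}\mid x_{i_n}]>0 .$$

*Proof.* Put $\sigma=\|\varphi\|_{L^2(\mu_s)}$. The case $\sigma=0$ is immediate, so assume $\sigma>0$. Decompose $\varphi\circ f_{n,s}$ orthogonally into its mean, which tends to zero, an additive part $h_n$, and a remainder $k_n$. Tightness and the spectral bounds give

$$\rho\sigma^2\le\sigma\sqrt{\rho^2\|h_n\|^2+\rho^4\|k_n\|^2}+o(1),\qquad \|h_n\|^2+\|k_n\|^2\to\sigma^2 .$$

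Since $0<\rho<1$, it follows that $\|k_n\|\to0$.

Suppose that the second claim fails. By (4.2), the normal form of $h_n$ has $\max_i\|u_i\|\to0$ along a subsequence. By Lemma 4.2, the independent sums $\sum_iu_i(\tilde x_i)$ converge in law to the distribution of $\varphi$ under $\mu_s$. Khinchin's theorem states that a limit of sums of independent, uniformly asymptotically negligible variables is infinitely divisible [20].

This limit is nonconstant and finitely valued. It cannot be infinitely divisible, since a sum of $j$ independent nonconstant variables takes at least $j+1$ values. ∎

### 5.2 Frames and anchors

Put $K=\sum_{(C,s)}|O_s|$, summed over all splits, and fix any integer $R\ge2$.

A *frame* $D=(D_1,\dots,D_R)$ consists of $R$ disjoint ordered blocks of $K$ positions. For each $j$, the $j$th positions of all the blocks must lie in one layer. Write a word as $(x_1,\dots,x_R;b)$, where $x_\ell\in O_s^K$ is its restriction to $D_\ell$ and $b$ is the rest. Permuting the blocks is an automorphism of $A_n$. A word is *diagonal* if $x_1=\dots=x_R$.

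The letter counts of $b$ depend on the pattern $x_D=(x_1,\dots,x_R)$, so we need a way to complete all patterns at once. Let $\xi$ consist of independent uniform orderings of the non-frame positions in each layer. Define $b_\xi(x_D)$ by writing the missing letters along these orderings, sorted by a fixed order on $O_s$. This completion has three properties:

- It depends only on the letter counts of $x_D$ in each layer.
- For fixed $x_D$, it is uniform among all completions.
- The completions of two patterns differ in a number of places bounded independently of $n$. Each such place is uniform among the non-frame positions of its layer.

A nonempty set $X_s\subseteq O_s^K$ is *admissible* if every pattern in $X_s^R$ has a completion. In that case, define $f_s^\xi:X_s^R\to O_s$ by $f_s^\xi(x_D)=f_s(x_D;b_\xi(x_D))$.

Call a map $F:X_s^R\to O_s$ *decodable* if, for some $\varphi:O_s\to\mathbb R$,

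$$\varphi(F(x_1,\dots,x_R))=\sum_{\ell=1}^RU_\ell(x_\ell)\qquad\text{and}\qquad\sum_{\ell=1}^RU_\ell\text{ is nonconstant on }X_s. \tag{5.3}$$

**Definition 5.2 (Anchor).** An assignment $f\in\operatorname{Opt}_n$ is an *anchor* if there are a frame and admissible sets $(X_s)$ with the following property. Whenever $f'\in\operatorname{Opt}_n$ agrees with $f$ on all diagonal words,

$$\Pr_\xi\big[(f'_s)^\xi\text{ is decodable for some }s\big]\ge\tfrac12 .$$

**Proposition 5.3 (Limits of non-anchors).** *Suppose that $f_n\in\operatorname{Opt}_n$ is not an anchor, for an infinite sequence of $n$, and that $\operatorname{out}(f_n)\to\mu$. Then $w$ is constant on $\operatorname{face}(\mu)$.*

*Proof.* We pass to subsequences as needed, so that all distributions considered on fixed finite sets converge.

*Step 1: the first block.* At each split, consider the space of first components $\varphi$ of tight pairs for $\mu$, as functions on $\operatorname{supp}\mu_s$. Choose positions of $A_n$ one at a time. Call $\varphi$ *unseen* if the conditional expectation of $\varphi\circ f_{n,s}$ on each chosen position tends to zero in $L^2$.

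The unseen functions at a split form a subspace. If it is nonzero, Lemma 5.1 supplies a new position that lowers its dimension. After at most $K$ choices, all these subspaces are zero. Pad the chosen positions to a block $D_1$ of length $K$.

Let $\vartheta_C$ be the limiting law of a uniform constraint word on $D_1$. Let $\vartheta_s$ be its marginal at $s$, and put $X_s=\operatorname{supp}\vartheta_s$. For every pair tight for $\mu$, we have

$$\mathbb E[\varphi\circ f_{n,s}\mid x_{D_1}=x]\to0\ \text{ for all }x\in X_s\quad\Longrightarrow\quad\varphi=\psi=0\ \ \mu_C\text{-a.s.} \tag{5.4}$$

For any frame extending $D_1$, the law of $t_D$ tends to $\vartheta_C^{\otimes R}$, because $m\to\infty$. Thus every pattern in $X_s^R$ has probability bounded away from zero. In particular, $X_s$ is admissible for large $n$.

*Step 2: the other blocks.* Take $N$ disjoint candidates for $(D_2,\dots,D_R)$. For fixed $N$, the restrictions of $t$ to these candidates and to $D_1$ become independent as $n\to\infty$.

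Conditional on $t_{D_1}$, the mutual informations between the candidates and the outcome of $f_n$ on $t$ therefore sum to at most $\log|O_C|+o(1)$. Some candidate has mutual information $O(1/N)$ for all $C$ simultaneously. Let $N$ tend to infinity sufficiently slowly, and choose such a candidate.

In the limit, $(t_{D_2},\dots,t_{D_R})$ is then independent of the pair consisting of $t_{D_1}$ and the outcome. Hence, for $a\in\operatorname{supp}\vartheta_C$,

$$\text{the outcome of }f_n\text{ has the same limiting law given }t_D=(a,\dots,a)\text{ as given }t_{D_1}=a. \tag{5.5}$$

The same holds for words of type $s$ and patterns in $X_s$.

*Step 3: a competing optimum.* Since $f_n$ is not an anchor, some $f'_n\in\operatorname{Opt}_n$ agrees with it on the diagonal and has decoding probability below $1/2$. Let $\operatorname{out}(f'_n)\to\mu'$.

By (5.5), every tuple in $\operatorname{supp}\mu_C$ occurs with positive limiting probability on diagonal words. The two assignments agree there, so

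$$\operatorname{face}(\mu)\subseteq\operatorname{face}(\mu').$$

By (5.2), Lemma 3.3 applies at $\mu'$. Let $(\varphi_j,\psi_j)$ be the resulting pairs.

Fix one of them, with $\varphi=\varphi_j$ defined on $O_s$. By Lemma 5.1, $\varphi\circ f'_{n,s}$ is within $o(1)$ of a normal form $\sum_iu_i$ of bounded norm. The approximation persists after conditioning on any pattern in $X_s^R$.

We compare the values at two patterns completed by the same $\xi$. If $i$ is a uniform non-frame position in layer $\omega$, and $a$ is a letter of that layer, then (4.2) gives

$$\mathbb E_i\,u_i(a)^2=O\!\left(\frac1{m\,\nu_s^\omega(a)}\right)=O(1/n).$$

So the boundedly many differences outside the frame contribute $o(1)$ in probability. The terms inside the frame are bounded on $X_s^R$ and converge along a subsequence.

Thus all differences between values of $\varphi\circ(f'_{n,s})^\xi$ converge in probability to the corresponding differences of one additive function

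$$G(x_1,\dots,x_R)=\sum_\ell U_\ell(x_\ell).$$

The former differences lie in a fixed finite set. Therefore $\varphi\circ(f'_{n,s})^\xi-G$ is exactly constant on $X_s^R$ with probability tending to one. Adjust $G$ by a constant so that

$$\mathbb E[\varphi\circ f'_{n,s}\mid x_D]\to G(x_D)\qquad(x_D\in X_s^R).$$

*Step 4: the multipliers vanish on $\mu$.* The decoding probability stays below $1/2$, so $\sum_\ell U_\ell$ is constant on $X_s$. Its mean under $\vartheta_s$ equals the mean of $G$ under $\vartheta_s^{\otimes R}$, which is $\mathbb E_{\mu'}\varphi=0$. Hence $G(x,\dots,x)=0$. Agreement on the diagonal and (5.5) now give

$$\mathbb E[\varphi_j\circ f_{n,s}\mid x_{D_1}=x]\to0\qquad(x\in X_s). \tag{5.6}$$

In particular, $\mathbb E_\mu\varphi_j=0$ for every $j$. By (3.1), each $\mathbb E_\mu L_{\varphi_j,\psi_j}$ is nonnegative. By (3.2) at $\mu'$ and (5.2), their sum is $w(\mu)-w(\mu')=0$. So every pair is also tight for $\mu$.

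Now (5.4) and (5.6) show that every pair vanishes on the support of $\mu$. Applying (3.2) at $\mu'$ once more gives $w(\mu'')=w(\mu')$ for all $\mu''\in\operatorname{face}(\mu)$. ∎

**Corollary 5.4 (Anchors cannot be avoided).** *For every $R\ge2$, there are $n$ and $\beta>0$ such that every distribution on supported assignments of $A_n$ with congestion at most $\kappa_n+\beta$ gives anchors probability at least $\beta$.*

*Proof.* Suppose not. By compactness, each $A_n$ has a distribution of congestion $\kappa_n$ supported on non-anchors in $\operatorname{Opt}_n$. Its mean output has congestion at most $\kappa_n$. By Carathéodory's theorem, that mean is a convex combination of a bounded number of outputs of such assignments.

Pass to a subsequence on which the weights converge and the outputs tend to $\mu^1,\dots,\mu^p$. By Proposition 5.3 and (5.2), $w=\kappa^*$ on

$$P=\operatorname{conv}\bigcup_j\operatorname{face}(\mu^j).$$

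Since $\kappa\ge w$, we have $\min_P\kappa\ge\kappa^*$. The limiting mixture lies in $P$ and has congestion at most $\kappa^*$. Thus $\min_P\kappa=\kappa^*$, contrary to Lemma 3.2. ∎

## 6 The Hardness Reduction

Let $G=(V,E)$ be a simple graph with oriented edges. Its *$q$-fold colouring game* chooses $v\in E^q$ uniformly, and then chooses $u\in V^q$ by taking a uniform endpoint in each coordinate. Labels of $u$ lie in $[3]^q$, and labels of $v$ lie in

$$\Lambda=\{(a,b)\in[3]^2:a\ne b\}^q .$$

Selecting the endpoints defines a $2^q$-to-one map $p_{vu}:\Lambda\to[3]^q$. A labelling wins if $p_{vu}$ sends the label of $v$ to the label of $u$.

We use the following consequence of gap hardness for 3-colouring [21] and parallel repetition [22].

> For every $\delta>0$ there is $q$ such that it is NP-hard to distinguish 3-colourable graphs from graphs for which every labelling wins the $q$-fold game with probability at most $\delta$.

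**Lemma 6.1 (Short lists).** *For $F:X^\Lambda\to O_s$, let $\operatorname{sel}(F)$ be the set of coordinates on which some additive function of the form $\varphi\circ F$ depends. Then $|\operatorname{sel}(F)|<|O_s|$, and the same holds for any other finite index set. If $F$ is decodable, $p:\Lambda\to\Lambda'$ is a map, and $F'(z)=F(z\circ p)$, then*

$$p(\operatorname{sel}(F))\cap\operatorname{sel}(F')\ne\varnothing .$$

*Proof.* The functions $\varphi$ for which $\varphi\circ F$ is additive form a real vector space. For each selected coordinate, those that give no dependence on it form a proper subspace. Some $\varphi$ avoids all these subspaces. The resulting additive function takes at least $|\operatorname{sel}(F)|+1$ values and at most $|O_s|$ values.

For the second claim, take $\varphi$ and $U_\ell$ as in (5.3). Then $\varphi\circ F'$ is additive, with term $\sum_{\ell\in p^{-1}(\ell')}U_\ell$ at $\ell'$. The sum of these terms is nonconstant, so one of them is nonconstant. At least one $U_\ell$ in that fibre is then nonconstant. ∎

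*Proof of Theorem 2.6.* Put $B=\sum_s|O_s|$ and choose $q$ for $\delta=1/(5B^2)$. Take $R=|\Lambda|=6^q$, and index the blocks of a frame by $\Lambda$. Choose $n$ and $\beta$ by Corollary 5.4. Put $A=A_n$ and $\alpha=\kappa_n$. This number is the value of a rational linear program, and $\alpha\ge\operatorname{cong}^{\mathrm{LP}}(I)$. All these choices depend only on $I$.

*Construction.* Given $G$, take one master copy of $A$. For every frame $D$ and every $v\in E^q$, take another copy $A_{D,v}$. Make the following identifications of variables.

1. Identify each $D$-diagonal word of $A_{D,v}$ with the same word of the master.
2. Suppose that $v$ and $v'$ can both be paired with $u$, and let $z:[3]^q\to O_s^K$. Identify each word $(z\circ p_{vu};b)$ of $A_{D,v}$ with the word $(z\circ p_{v'u};b)$ of $A_{D,v'}$.

The two words in rule 2 have the same letter counts, since both projections are $2^q$-to-one. All identifications preserve types. The result is a system $J$ over $I$, constructible in polynomial time, in which every variable carries all the unary constraints of its type.

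*Completeness.* Let $\chi$ be a proper 3-colouring, and write $\chi(v)$ and $\chi(u)$ for the induced labels. The group $S_3^q$ acts freely and transitively on $\Lambda$. Enumerate its elements as $(g_\ell)_{\ell\in\Lambda}$. Map $A_{D,v}$ to the master by

$$\big((x_\ell)_{\ell\in\Lambda};b\big)\longmapsto\big((x_{g_\ell\chi(v)})_{\ell\in\Lambda};b\big).$$

This permutes the blocks, so it sends constraints to constraints. It fixes diagonal words. It sends $(z\circ p_{vu};b)$ to $((z_{g_\ell\chi(u)})_\ell;b)$, which does not depend on $v$.

Together with the identity on the master, these maps respect all identifications and send $J$ to $A$. Pulling back an optimal distribution on $A$ gives $\operatorname{cong}(J)\le\alpha$.

*Soundness.* Let $N$ be the number of frames. Choose $\Delta>0$ such that $w_n(\operatorname{out}(f))\ge\alpha+\Delta$ for every supported $f\notin\operatorname{Opt}_n$. Choose a rational $0<\varepsilon\le\beta$ with $2N\varepsilon/\Delta<\beta$.

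Suppose that a distribution on supported assignments of $J$ has congestion at most $\alpha+\varepsilon$. On each copy of $A$, the expectation of $w_n(\operatorname{out}(f))$ is at most $\alpha+\varepsilon$. That copy therefore lies outside $\operatorname{Opt}_n$ with probability at most $\varepsilon/\Delta$.

By Markov's inequality and a union bound, the probability that some frame has more than half of its copies outside $\operatorname{Opt}_n$ is less than $\beta$. The master is an anchor with probability at least $\beta$. Fix an assignment for which the master is an anchor and no frame is bad in this sense.

Let $D$ and $(X_s)$ witness the anchor, and let $f_v$ be the assignment on $A_{D,v}$. By rule 1 and Definition 5.2, there is an ordering $\xi$ for which at least a quarter of the $v\in E^q$ have some decodable map

$$F_{v,s}:=(f_v)_s^\xi .$$

Define $F_{u,s}(z)=F_{v,s}(z\circ p_{vu})$. This does not depend on $v$, by rule 2 and the fact that $b_\xi$ depends only on letter counts.

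Label each $v$ by an independent uniform element of $\bigcup_s\operatorname{sel}(F_{v,s})$, and each $u$ by one of $\bigcup_s\operatorname{sel}(F_{u,s})$. Use an arbitrary label if the list is empty. Each list has at most $B$ elements. By Lemma 6.1, the expected winning probability is at least $1/(4B^2)>\delta$.

Thus, if every labelling wins with probability at most $\delta$, then $\operatorname{cong}(J)>\alpha+\varepsilon$. ∎

## 7 Explicit Consequences

**Corollary 7.1 (A common hidden distribution is necessary).** *Let $\Gamma$ be safe. Then $\operatorname{CF}$ is NP-hard to approximate within some additive constant on $\Gamma$-models, unless there is one random distribution $p$ on $O$ such that every non-permutation table of arity $k$ equals $\mathbb E[p^{\otimes k}]$.*

*Proof.* Take $N$ variables, impose every non-permutation table on every ordered tuple of distinct variables, and split occurrences. The tables themselves form a local solution, so $\operatorname{NCF}^{\mathrm{LP}}=1$.

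If the local program is always exact, this model has a global distribution for every $N$. Following the finite de Finetti argument [23], let $p_N$ be the empirical distribution of the $N$ outcomes. Comparing sampling with and without replacement shows that each table of arity $k$ is within $O(1/N)$ of $\mathbb E[p_N^{\otimes k}]$. Take a weak limit of the laws of $p_N$. ∎

A binary table is *completely positive* if it is a mixture of tables $p\otimes p$.

**Corollary 7.2 (Binary languages).** *Let $\Gamma$ be a safe binary language whose only permutation table is equality. If $\Gamma$ has no other table, or exactly one other table and that table is completely positive, then $\operatorname{CF}$ is computable in polynomial time. Otherwise it is NP-hard to approximate within some additive constant.*

*Proof.* Hardness follows from Corollary 7.1. Equality alone gives $\operatorname{NCF}=1$. Suppose that the only other table is $\mu=\mathbb E[p\otimes p]$.

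If no $\mu$-context has both ends in one equality class, sample $p$ and give the classes independent outcomes from it. This shows that $\operatorname{NCF}=1$. Otherwise such a context bounds $\operatorname{NCF}$ by $\sum_a\mu(a,a)$. Giving the constant assignment $a$ weight $\mu(a,a)$ attains the bound. ∎

**Corollary 7.3 (Gain graphs under white noise).** *Let $\pi$ be rational with full support, let $\sigma\ne\mathrm{id}$ preserve $\pi$, and let $0<\eta<1$ be rational. For the language consisting of equality and*

$$(1-\eta)\mu_\sigma+\eta\,\pi\otimes\pi,$$

*the contextual fraction is NP-hard to approximate within some additive constant.*

*Proof.* The table is strictly positive. If $\sigma^2\ne\mathrm{id}$, it is not symmetric. If $\sigma^2=\mathrm{id}$, choose $\varphi\ne0$ with $\varphi\circ\sigma=-\varphi$. The quadratic form of the table at $\varphi$ is $-(1-\eta)\mathbb E_\pi\varphi^2<0$. In neither case is the table completely positive, so Corollary 7.2 applies. ∎

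## 8 Discussion, Scope, and Open Problems

Safety is used to decrease correlation by a small perturbation that stays within the supports. It cannot simply be removed from Theorem 2.5. Consider the uniform tables on $x+y+z=0$ and $x+y+z=1$ over $\mathbb F_2$. Imposing both on one triple gives local value one and true value zero. Yet the contextual fraction of this language is computable by Gaussian elimination. Averaging over translations shows that the uniform distribution on a nonempty solution space minimizes congestion.

The threshold and the gap in Theorem 2.5 depend on the language, and the proof gives no useful estimate of the gap. The theorem does not assert that deciding $\operatorname{CF}=0$ is hard. Appendix A shows that such an assertion would be false unless $\mathrm P=\mathrm{NP}$.

The general criterion quantifies over all models of the language. Corollary 7.2 makes it explicit for one subclass, but no general decision procedure is claimed.

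**Open Problem 8.1.** Is it decidable whether the local program is exact for a given safe language?

**Open Problem 8.2.** Drop safety, and strengthen the local program by deleting every local event that belongs to no supported global assignment. Does a remaining gap still imply NP-hardness?

## 9 Conclusion

For a safe table language, and unless $\mathrm P=\mathrm{NP}$, three properties are equivalent:

- the contextual fraction is exactly computable in polynomial time;
- it can be approximated in polynomial time within every fixed positive additive error;
- it is always obtained by holonomy contraction followed by the local linear program.

The gain-graph identity (1.1) is the case in which the contracted system has a single variable and only its unary capacity.

## Appendix A. A Hard Language with Easy Endpoints

Let $O=\{1,2,3\}\times\{0,1\}\times\{+,-\}$, with $\pi$ uniform. Call the three coordinates the sector, the bit and the sign. Let $\sigma_i$ reverse the sign outside sector $i$, so that its fixed set is sector $i$.

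The language consists of equality, the three tables $\mu_{\sigma_i}$, and a table $\mu$ that ignores signs:

$$\mu\big((i,a,\pm),(j,b,\pm)\big)=\frac1{432}\begin{cases}9,&(i,a)=(j,b),\\3,&i\ne j\text{ and }a\ne b,\\1,&\text{otherwise.}\end{cases}$$

Each row of the underlying $6\times6$ integer matrix sums to $18$, so the marginals are uniform. The language is safe because $\mu$ is strictly positive.

Each diagonal entry of that matrix equals the sum of the other entries in its row. The matrix is therefore a nonnegative combination of matrices $(\mathbf e_x+\mathbf e_y)(\mathbf e_x+\mathbf e_y)^{\mathsf T}$. Hence $\mu=\mathbb E[p\otimes p]$, where every $p$ is invariant under all the $\sigma_i$.

Both endpoint questions are solvable in polynomial time.

- By Proposition 2.4, $\operatorname{CF}=1$ exactly when some holonomy fixed set is empty.
- We have $\operatorname{CF}=0$ exactly when all holonomies are trivial and no $\mu$-context has both ends in one permutation component. Under these conditions, sample $p$ and assign the roots independently from it. If either condition fails, some event of positive probability has no supported extension.

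Now take three observables, confine the $i$th to sector $i$ by a cycle with holonomy $\sigma_i$, and join them in a triangle of $\mu$-contexts. Each restricted table has total mass $8/108$ and uniform marginals after normalization. Thus $\operatorname{NCF}^{\mathrm{LP}}=8/108$.

Every assignment has equal bits on some side of the triangle, and those events have total capacity $2/108$ on each side. Thus $\operatorname{NCF}\le6/108$. By Theorem 2.5, this one example proves that the contextual fraction of the language is NP-hard to approximate within some additive constant.

## References

1. S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.* 13 (2011), 113036.
2. S. Abramsky, R. S. Barbosa and S. Mansfield. Contextual fraction as a measure of contextuality. *Phys. Rev. Lett.* 119 (2017), 050504.
3. R. Katende. Contextual fraction on permutation gain graphs: exact algorithms, query lower bounds, and dynamic maintenance. arXiv:2607.16037, 2026.
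4. R. Katende. Contextual fraction beyond satisfiability: pure NAE completeness, exact orbit packings, and width barriers. arXiv:2609.20281, 2026.
5. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
6. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67 (2020).
7. I. Pitowsky. Correlation polytopes: their geometry and complexity. *Math. Programming* 50 (1991).
8. J. Thapper and S. Živný. The complexity of finite-valued CSPs. *J. ACM* 63 (2016).
9. V. Kolmogorov, A. Krokhin and M. Rolínek. The complexity of general-valued CSPs. *SIAM J. Comput.* 46 (2017).
10. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
11. H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28 (1975).
12. E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29 (2002).
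13. N. Alon, I. Dinur, E. Friedgut and B. Sudakov. Graph products, Fourier analysis and spectral techniques. *Geom. Funct. Anal.* 14 (2004).
14. M. Braverman, S. Khot, N. Lifshitz and D. Minzer. An invariance principle for the multi-slice, with applications. *FOCS*, 2021.
15. L. Barto, J. Bulín, A. Krokhin and J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68 (2021).
16. J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.* 14 (1966).
17. B. E. Sagan. *The Symmetric Group*, 2nd ed. Springer, 2001.
18. P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57 (1981).
19. J. Hájek. Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32 (1961).
20. B. V. Gnedenko and A. N. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.
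21. E. Petrank. The hardness of approximation: gap location. *Comput. Complexity* 4 (1994).
22. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27 (1998).
23. P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8 (1980).
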